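# Linear Representations Are Forced: Identifying Concepts in Any Architecture from Few Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of concept learning assumes that concepts are linear in some representation, and it needs about one environment per concept. It does not explain why the hidden layers of a network should contain such a representation. We prove that they must. Every function computed by a network built from algebraic operations, exponentials and logarithms has a canonical representation, which is a linear function of the activations of every such network that computes it. Depth, width and architecture are unrestricted, and steering vectors transfer exactly between networks. With logistic noise and a neural unmixing map, two environments identify any number of concepts in superposition. We also treat arbitrary smooth activations and mixing, where $k+2$ environments suffice under generic noise if at most $k$ concepts are active at a time.

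## 1 Introduction

Interpretable concepts are usually sought in one of two ways. Causal representation learning posits a generative model and proves that a learner designed for it recovers the latent variables. Foundation models are designed for no particular generative model. Nevertheless, concepts can often be read from their hidden layers by linear probes and changed by adding steering vectors [2, 3]. Different architectures even appear to learn the same features [4, 5].

Rajendran, Buchholz, Aragam, Schölkopf and Ravikumar [1] connect these two approaches. They define concepts as linear functionals of a latent representation and show that $n$ linearly independent concepts, conditioned on with Gaussian noise, are identifiable from $n+2$ environments. To apply this theory to a language model, they must assume that its activations already encode the concepts linearly. Their theorem also excludes superposition [6], where concepts outnumber dimensions.

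We derive linearity from agreement on outputs. Concretely, suppose two networks compute the same function on an open set of inputs. One may be a transformer and the other a much larger recurrent network. We show that if the units of the first have independent effects on the output, then its entire activation vector is an affine function of the activation vector of the second.

Our contributions are the following.

1. We prove a linear representation theorem that holds across architectures, together with an exact transfer of steering vectors (Theorem 1). It applies to every layer of almost every LLaMA-type transformer (Corollary 1).
2. With logistic noise and an unmixing network of any size, we identify arbitrarily many concepts from two environments. Every Bayes optimal network in our class represents them linearly (Theorem 2).
3. With generic noise, we allow the learner arbitrary smooth activation functions and show that it must devote a neuron to each concept (Theorem 3).
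4. Under arbitrary smooth mixing, we identify concepts in sparse superposition from a number of environments that depends only on the sparsity. The count is optimal to within one (Theorem 4).

These results concern continuous inputs and population quantities. We do not analyze training.

## 2 Related work

**Causal representation learning.** Under general mixing, standard results for $n$ latent variables use $2n+1$ environments or more [7, 8]. Logarithmically many suffice with linear mixing [9] or paired data [10]. Our counts do not depend on the number of concepts.

**Linearity of representations.** The last layer of a softmax model is linearly identifiable [11, 12]. Liu et al. [13] relate that layer to latent concepts and pose intermediate layers as an open problem. Nelson et al. [14] identify intermediate layers up to an error governed by a bi-Lipschitz constant of the decoder.

**Identifiability of networks.** The closest results recover the weights of sigmoidal networks [15, 16] and LLaMA-style decoders [17], or the components of shallow Kolmogorov–Arnold networks [18]. They compare networks within one family. We compare networks across families, where there is no correspondence between weights.

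**Mathematical sources.** Theorems 1 and 2 rest on Ax's theorem [19] and are close in spirit to Risch's structure theorem for elementary functions [20]. The intersection argument behind Theorem 1(a) is the predimension argument from the theory of exponential fields [21]. Theorem 3 combines Vitushkin's idea of linearizing a superposition of functions [22], Abel's elimination method [23], and the algebraic independence of generic Taylor coefficients, as used by Le Gal [24].

## 3 Setup

### 3.1 Generative model

We follow [1]. Observations lie in a connected open set $\mathcal X\subseteq\mathbb R^{d_x}$ and have a latent representation $g(x)\in\mathbb R^d$. The unmixing map $g$ need not be injective. Vectors $a_1,\dots,a_n\in\mathbb R^d$, called *atoms*, define the *concepts*
$$c_i(x)=\langle a_i,g(x)\rangle .$$

The base distribution $P^0$ is arbitrary with full support. Environment $e\in\{1,\dots,m\}$ conditions on noisy measurements of the concepts in a set $S^e$, at valuations $b_i^e$. With noise density $q$, this gives $dP^e\propto\prod_{i\in S^e}q(c_i-b_i^e)\,dP^0$. There are $m+1$ environments in total. Writing $\ell=\log q$, the Bayes optimal classifier between $P^e$ and $P^0$ has log-odds
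$$F^e(x)=\kappa_e+\sum_{i\in S^e}\ell\big(c_i(x)-b_i^e\big) \tag{1}$$
for a constant $\kappa_e$.

**Assumption 1 (Atoms).** The Jacobian of $g$ has rank $d$ at some point. The atoms are nonzero and pairwise non-parallel, and each occurs in some environment.

In particular, $n$ may be far larger than $d$.

### 3.2 Networks

A *Nash function* is a real-analytic function with a semialgebraic graph. Examples are affine maps, products, quotients and square roots of positive quantities.

**Definition 1 (Standard network).** A standard network $N$ is a finite sequence of real-analytic functions on $\mathcal X$, called nodes, some of which are outputs. Each node is a coordinate of $x$, a Nash function of earlier nodes, or the exponential or logarithm of an earlier node.

Each exponential or logarithm is a *unit*. It links two nodes $u_j$ and $E_j$ by $E_j=e^{u_j}$. The *activation vector* of $N$ is $u=(u_1,\dots,u_M)$.

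This class includes sigmoid, tanh, softplus, SiLU, SwiGLU, softmax attention, LayerNorm and RMSNorm, wired in any way. For a sigmoid or SiLU neuron, $u_j$ is the usual pre-activation.

**Definition 2 (Probes and steering).** A network *linearly represents* a vector of functions $z$ if $z=Ru+w$ for a rational matrix $R$ and a real vector $w$. The *steered network* $N_\beta$ replaces each relation $E_j=e^{u_j}$ by $E_j=e^{u_j+\beta_j}$ and recomputes all nodes. The *effect* of unit $j$ is the function $\partial N_\beta/\partial\beta_j$ at $\beta=0$.

Identities between steered networks are understood on the connected component of their common domain that contains $\beta=0$. For the layers listed above, all $\beta$ are allowed.

**Problem 1.** Which features must be present in every network that computes a given function? In particular, how many environments force a Bayes optimal learner to recover the concepts in (1)?

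## 4 Main Results

### 4.1 A linear representation theorem

**Theorem 1.** Let a standard network $N$ with activation vector $u$ compute a function $F$ on $\mathcal X$.

**(a) Canonical representation.** There is a finite vector of functions $z^*$ such that every standard network computing $F$, even on a connected open subset, linearly represents $z^*$. On some open subset, $F$ is computed by a standard network whose activation vector is exactly $z^*$.

**(b) Causal criterion.** If the effects of the units of $N$ are linearly independent over $\mathbb Q$, then every standard network computing $F$ linearly represents all of $u$.

**(c) Steering.** Suppose no nontrivial rational combination of the $u_j$ is constant. For every standard network $\tilde N$ computing $F$, there is a rational matrix $S$ such that $\tilde N_{S\beta}=N_\beta$.

Part (a) needs no genericity assumption. The features shared by all implementations of $F$ are themselves enough to implement it, and the two properties determine the rational affine span of $z^*$. Part (b) lets us recognize these features by intervening on one network. Some such condition is needed, since an unused unit can be deleted. Part (c) turns agreement on outputs into agreement under interventions.

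The idea of the proof is to run both networks side by side and replace the outputs of a maximal independent set of units by free variables. By Ax's theorem, every identity between nodes survives this replacement. If a feature were missing from the second network, we could steer it in the first network without changing the output. All proofs are in Appendix A.

The conclusion is stable when the weights are bounded.

**Proposition 1.** Let $\tilde N_\theta$ be a standard architecture whose nodes are analytic in $(x,\theta)\in\mathcal X\times\mathbb R^P$. Fix a closed ball $B\subset\mathcal X$ and a compact set $\Theta\subset\mathbb R^P$. There are $C,\alpha>0$ and a finite set of rational matrices such that, for every $\theta\in\Theta$, some $R$ in this set and some $w$ satisfy
$$\sup_B\|z^*-R\tilde u_\theta-w\|\le C\,\|\tilde N_\theta-F\|_{L^2(B)}^{\alpha}.$$

### 4.2 Any number of concepts from two environments

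**Theorem 2.** Suppose Assumption 1 holds, $g$ is a standard network without logarithm units, and $q(t)=e^t/(1+e^t)^2$ is the logistic density.

**(a)** Any other model of this kind that generates the same distributions has $n$ concepts. After relabeling, it has the same sets $S^e$, and
$$\tilde c_i-\tilde b_i^e=\pm(c_i-b_i^e)\qquad(i\in S^e),$$
with a sign depending only on $i$.

**(b)** Every standard network that computes the log-odds (1) linearly represents $(c_1,\dots,c_n)$.

**(c)** For each $g$ and almost all atoms, every such network $\tilde N$ has a rational matrix $S$ with
$$\tilde N^e_{S\beta}(x)=\kappa_e(\beta)+\sum_{i\in S^e}\ell\big(c_i(x)+\beta_i-b_i^e\big).$$

The theorem allows $m=1$, that is, the base distribution and one environment that conditions on all concepts. Parts (a) and (b) have no exceptional parameters. Part (c) says that a constant steering vector shifts any chosen concept and leaves the others unchanged, even in superposition.

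**Remark 1.** The permitted maps $g$ include all tanh networks, so they approximate any continuous map on compact sets. Gaussian noise behaves differently. It makes (1) a quadratic polynomial in $g$, which one environment does not decompose uniquely into squares.

### 4.3 Arbitrary activations and encoders

We next remove the special role of the exponential. In a *smooth network*, each node is an input, a constant, a sum or product of earlier nodes, or a *neuron* $\phi_j(v_j)$. Here $v_j$ is an earlier node and $\phi_j$ is any $C^\infty$ function of one variable. The effect of a neuron is the derivative of the network's output with respect to a constant added to the neuron's output.

The activation functions may be learned, so the learner can fit an unknown noise density. The concepts may now be arbitrary smooth functions of $x$.

**Assumption 2 (Generic noise).** The density $q$ is drawn at random after the rest of the true model is fixed. It is almost surely smooth and positive. For any $r$ and any finite set of distinct points, the derivatives of $\log q$ of orders $1,\dots,r$ at those points have a joint density.

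An example is $q\propto\exp(-t^2/2+\varepsilon G(t))$, where $G$ is a Gaussian process with squared exponential covariance and $\varepsilon>0$ is arbitrarily small.

**Assumption 3 (Environment diversity).** The concepts are smooth with nowhere vanishing gradients. No two of the functions $c_i-b_i^e$, indexed by pairs with $i\in S^e$, coincide on an open set.

**Theorem 3.** Under Assumptions 2 and 3, the following holds almost surely. Let $U\subseteq\mathcal X$ be nonempty and open, let $k\ge0$, and let $h:U\to\mathbb R^k$ be any smooth encoder. Suppose a smooth network with inputs $(x,h(x))$ computes the log-odds (1) on $U$.

If concept $i$ belongs to more than $k$ of the sets $S^e$, then on some nonempty open subset of $U$ a neuron with nonzero effect has input
$$v_j=\tau(c_i),\qquad \tau'\ne0 .$$

One null set serves all networks and encoders, which may depend on $q$ in any way. For $k=0$, two environments again suffice. The statement is local, so it also applies wherever a network with ReLU or top-$k$ operations is smooth.

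**Remark 2.** The threshold cannot be lowered: if $k\ge m$, the encoder can output $F$ itself. The reparametrization $\tau$ is also needed, since a neuron can absorb it. For example, $\ell(\log x_1+\log x_2)$ is computed by one neuron with input $x_1x_2$.

### 4.4 Superposition under general mixing

Finally, we consider general mixing as in [1]. Let $X=f(Z)$, where $f:\mathbb R^d\to\mathbb R^{d_x}$ is a smooth embedding, and put $c_i=\langle a_i,f^{-1}(\cdot)\rangle$. To model sparsity, let the support $\mathcal Z$ of $Z$ be a finite union of $k$-dimensional affine subspaces, called *pieces*. The dense case is $k=d$.

We call the atoms *distinct* on an affine subspace if their restrictions to its direction space are nonzero and pairwise non-parallel.

**Assumption 4 (Superposition).**

1. On each piece the atoms are distinct, and any $n-1$ of their restrictions have rank $k$.
2. Any two pieces are joined by a chain of pieces in which consecutive ones intersect, with the atoms distinct on each intersection.
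3. Each atom occurs in at least $k+1$ of the sets $S^e$, and its valuations are pairwise different.

For example, let $Z=\sum_i s_ia_i$, where $s$ ranges over all vectors with at most $k$ nonzero entries, $3\le k\le d$ and $k<n$. The first two conditions then hold for almost all atoms, because all minors of their Gram matrix of order at most $k$ are nonzero.

**Theorem 4.** Under Assumptions 2 and 4, the following holds almost surely. Consider any other model with $k$-dimensional pieces, at most $n$ atoms and a smooth positive noise density. Suppose it has the same data space $f(\mathcal Z)$ and the same distributions. Then it has exactly $n$ atoms, and
$$\tilde c_{\pi(i)}=\lambda_ic_i+\mu_i\quad\text{on }f(\mathcal Z)$$
for a permutation $\pi$ and constants $\lambda_i\ne0$ and $\mu_i$.

Conversely, under the first condition of Assumption 4, this conclusion fails for every smooth positive $q$ whenever $m<k$.

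Thus $k+2$ environments suffice and at least $k+1$ are necessary. A million concepts, of which fifty are active at a time, can be identified from 52 environments that each condition on all of them.

## 5 Application to Large Language Models

The language model analysis in [1] takes the collection of internal activations as the representation and assumes that concepts are linear in it. We show that this property passes from a transformer to every standard network that reproduces its outputs.

Consider a LLaMA-type decoder with residual dimension $d$. It uses RMSNorm with a positive stabilizer, causal multi-head softmax attention with a fixed rotary encoding, and SwiGLU layers with at least $d$ neurons. Its vocabulary has more than $d$ tokens. The input is a sequence of embedding vectors of fixed length, and the output consists of the centered logits at all positions.

**Corollary 1.** For almost all weights, the following holds. If a standard network agrees with the decoder on a connected open set of inputs, then on that set the normalized residual stream entering each SwiGLU layer, at each position, is an affine function of that network's activation vector.

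Every linear concept in these residual streams is therefore a linear concept of the other network, whatever its architecture. The probe may combine several of its layers.

## 6 Conclusion

We showed that linear representation of concepts follows from computing the right function, for a class of networks that contains the usual smooth architectures. We also showed that the number of environments need not grow with the number of concepts.

Several questions remain open. Our results do not cover agreement on discrete token sequences alone. Proposition 1 gives no explicit exponent, and its constants depend on the architecture and the weight bound. We also give no efficient algorithm for finding the probes.

## Appendix A. Proofs of the main results

We first collect four lemmas, then prove the theorems in order. Proposition 1 and Corollary 1 are proved in Appendix A.6.

### A.1 Preliminaries

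We use Ax's theorem [19, Theorem 3] in the following form. If real-analytic functions $u_1,\dots,u_r$ on a connected open set are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(\partial u_i/\partial x_j),$$
where the rank is the generic rank.

We also use three standard facts about Nash functions [25]. They are closed under composition. A Nash function of analytic functions is algebraic over the field those functions generate over $\mathbb R$. The zero set of a nonzero Nash function on a ball lies in the zero set of a nonzero polynomial.

A *feature space* is a $\mathbb Q$-vector space $A$ of analytic functions that contains $\mathbb R$ and for which $\dim A:=\dim_{\mathbb Q}(A/\mathbb R)$ is finite. Let $K(A)$ be the field of quotients of analytic functions that are algebraic over $\mathbb R(x,\{u,e^u:u\in A\})$. We write $\operatorname{td}$ for transcendence degree over $\mathbb R(x)$. Linear and algebraic relations are unaffected by restriction to a connected open subset.

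**Lemma 1.** Every feature space satisfies $\operatorname{td}K(A)\ge\dim A$.

*Proof.* Let $A'$ be spanned by $A$ and the coordinates of $x$, and write $\dim A'=\dim A+s$. A basis of $A'$ modulo constants has Jacobian rank $d_x$. Ax's theorem therefore gives $\operatorname{td}K(A')\ge\dim A+s$. On the other hand, $K(A')$ is algebraic over $K(A)$ together with the exponentials of $s$ coordinates. ∎

Call $A$ *tight* if equality holds. For a standard network, put $A_j=\mathbb R+\operatorname{span}_{\mathbb Q}(u_1,\dots,u_j)$. By induction, all nodes computed before unit $j$ lie in $K(A_{j-1})$. In particular, one of $u_j,e^{u_j}$ lies in that field. Passing from $A_{j-1}$ to $A_j$ thus raises the transcendence degree by at most the increase in dimension. Hence every $A_j$ is tight.

**Lemma 2.** If $A$ and $A'$ are tight, then $A\cap A'$ is tight and $K(A)\cap K(A')=K(A\cap A')$.

*Proof.* Put $L=K(A)\cap K(A')$. By Lemma 1 and subadditivity of transcendence degree over $L$,
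$$\dim(A+A')\le\operatorname{td}K(A+A')\le\dim A+\dim A'-\operatorname{td}L .$$
Thus $\operatorname{td}L\le\dim(A\cap A')\le\operatorname{td}K(A\cap A')$. Since $K(A\cap A')\subseteq L$, equality holds throughout. So $L$ is algebraic over $K(A\cap A')$ and therefore equals it. ∎

We now describe the replacement of units by free variables. Call unit $j$ *free* if $u_j\notin A_{j-1}$, and let $I$ be the set of free units. There are unique $\gamma_j\in\mathbb R$ and $r_{jl}\in\mathbb Q$ with
$$u_j=\gamma_j+\sum_{l\in I,\ l\le j}r_{jl}u_l,\qquad E_j=e^{\gamma_j}\prod_{l\in I,\ l\le j}E_l^{\,r_{jl}}. \tag{2}$$

Let $y(x)\in\mathbb R^I$ collect the outputs of the free units, and fix $x_0\in\mathcal X$. Replace the output of each free unit $l$ by a new variable $y_l$. Compute the output of every other unit by the appropriate formula in (2). Each node $v$ becomes a Nash function $\hat v(x,y)$ on a ball around $(x_0,y(x_0))$. We call it the *lift* of $v$. It satisfies $\hat v(x,y(x))=v(x)$.

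**Lemma 3.**

1. The lifts satisfy both relations in (2). Nodes that agree as functions of $x$ have equal lifts.
2. Let $\chi:A_M\to\mathbb R$ be $\mathbb Q$-linear and vanish on constants. Nodes that agree as functions of $x$ still agree after steering by $\beta_j=\chi(u_j)$.

*Proof.* The field $K(A_M)$ is algebraic over $\mathbb R(x,y(x))$, and $\operatorname{td}K(A_M)=|I|$. Hence the coordinates of $(x,y(x))$ are algebraically independent over $\mathbb R$. A Nash function vanishing on the graph of $y$ must then vanish identically. This proves the first claim.

The vectors $\beta$ in the second claim form the real linear space defined by $\beta_j=\sum_l r_{jl}\beta_l$. Take $(x,\beta)$ near $(x_0,0)$, and let $y^\beta(x)$ collect the outputs of the free units in the steered network. We show by induction that every steered node equals its lift at $(x,y^\beta(x))$.

This is immediate for Nash nodes and free units. In particular, each free unit already treated satisfies $\hat E_l=e^{\hat u_l+\beta_l}$ at this point. For any other unit, the first claim gives
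$$\hat E_j=\exp\Big(\gamma_j+\sum_l r_{jl}(\hat u_l+\beta_l)\Big)=e^{\hat u_j+\beta_j}.$$
This is the steered relation, which determines the unit's output from its input. The induction is complete.

Equal lifts therefore give equal steered nodes near $(x_0,0)$. The identity theorem extends the equality to the connected domain. ∎

The last lemma is classical; see, for example, [26].

**Lemma 4.** Let $a_1,\dots,a_n$ be nonzero and pairwise non-parallel, and let $\phi_i$ be smooth. If $\sum_i\phi_i(\langle a_i,z\rangle)$ is constant on a convex open set, then each $\phi_i$ is a polynomial on the corresponding interval.

*Proof.* Fix $i$. For $j\ne i$, choose $\xi_j$ orthogonal to $a_j$ but not to $a_i$. Applying $\partial_{a_i}\prod_{j\ne i}\partial_{\xi_j}$ gives $\phi_i^{(n)}=0$. ∎

### A.2 Proof of Theorem 1

**Step 1: The shared features.** The components of $F$ lie in $K(A_M)$. Among the tight subspaces $C\subseteq A_M$ for which they lie in $K(C)$, choose one of least dimension.

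Let $\tilde A$ be the feature space spanned by the activations of another standard network computing $F$. By Lemma 2, $C\cap\tilde A$ is tight and the components of $F$ lie in $K(C\cap\tilde A)$. Minimality gives $C\subseteq\tilde A$. So that network linearly represents any basis of $C$ modulo constants.

**Step 2: The shared features suffice.** Put $C_j=C\cap A_j$. Whenever $C_j\ne C_{j-1}$, choose $z_j^*\in C_j$ with $z_j^*-u_j\in A_{j-1}$. These functions form a basis $z^*$ of $C$ modulo constants.

If unit $j$ is an exponential, then $u_j\in K(A_{j-1})$, so Lemma 2 gives
$$z_j^*\in K(A_{j-1})\cap K(C)=K(C_{j-1}).$$
If it is a logarithm, the same argument gives $e^{z_j^*}\in K(C_{j-1})$.

We can therefore compute the pairs $(z_j^*,e^{z_j^*})$ in order. One member of each pair is algebraic over $x$ and the earlier pairs, and one unit supplies the other member. Finally, $F$ is algebraic over $x$ and all the pairs. On a small open set where the finitely many minimal polynomials have simple roots, the implicit function theorem expresses each algebraic step as a Nash function. This proves (a).

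**Step 3: Effects and steering.** Regard $N$ and $\tilde N$ together as one network. Its two copies of $F$ agree, so Lemma 3 applies to them.

Suppose $u_j\notin\tilde A$. Choose a rational-valued $\mathbb Q$-linear functional $\chi$ on the joint feature space that vanishes on $\tilde A$ and has $\chi(u_j)=1$. Steering by $t\chi$ leaves $\tilde N$ untouched. By Lemma 3, it leaves the output of $N$ unchanged too. Differentiating at $t=0$ gives
$$\sum_l\chi(u_l)\,\frac{\partial N_\beta}{\partial\beta_l}\Big|_{\beta=0}=0 .$$
This is a nontrivial rational relation among the effects, which proves (b).

For (c), choose rational-valued functionals $\chi_l$ on the joint feature space that vanish on constants and satisfy $\chi_l(u_j)=\delta_{jl}$. Set $S_{jl}=\chi_l(\tilde u_j)$ and apply Lemma 3 to $\chi=\sum_l\beta_l\chi_l$. ∎

### A.3 Proof of Theorem 2

For logistic noise,
$$e^{F^e}=e^{\kappa_e}\prod_{i\in S^e}\frac{e^{c_i-b_i^e}}{(1+e^{c_i-b_i^e})^2} \tag{3}$$
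is a rational function of the $e^{c_i}$. Also, $\ell'(t)=-\tanh(t/2)$ has poles exactly at the odd multiples of $\pi\sqrt{-1}$.

**Step 1: Identifiability.** Equal distributions give equal log-odds on $\mathcal X$. Form a network from $g$, $\tilde g$, the units $e^{c_i}$ and $e^{\tilde c_j}$, and both versions of (3). All its units are exponentials. By (2), we can write
$$c_i=\gamma_i+\langle r_i,u_I\rangle,\qquad \tilde c_j=\tilde\gamma_j+\langle\tilde r_j,u_I\rangle .$$
Assumption 1 implies that the $r_i$ are nonzero and pairwise non-parallel. The same holds for the $\tilde r_j$.

By Lemma 3, the two versions of (3) have equal lifts. Substitute $y_l=e^{\xi_l}$ and take logarithms. For $\xi$ in an open subset of $\mathbb R^I$,
$$\sum_{i\in S^e}\ell(\gamma_i-b_i^e+\langle r_i,\xi\rangle)-\sum_{j\in\tilde S^e}\ell(\tilde\gamma_j-\tilde b_j^e+\langle\tilde r_j,\xi\rangle)=\text{const}.$$

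Group the terms by direction and apply Lemma 4. Since $\ell$ is not a polynomial, every term is paired with exactly one term from the other model. For such a pair, write $\tilde c_j-\tilde b_j^e=\lambda(c_i-b_i^e)+\mu$. Then $\ell(t)-\ell(\lambda t+\mu)$ is a polynomial. Comparing the complex poles of the derivatives gives $\mu=0$ and $|\lambda|=1$. The pairing and the sign are determined by $r_i$ and $\tilde r_j$, so they do not depend on $e$. This proves (a).

**Step 2: Linear representation.** Let $\tilde N$ compute the log-odds. Form a network that starts with $\tilde N$ and continues with the units $\exp(\tilde N^e)$, the network $g$, the units $e^{c_i}$ and the right side of (3). Lift it at a point where the Jacobian of $g$ has rank $d$.

Let $l$ be a free unit after $\tilde N$. The lifts of the nodes of $\tilde N$ do not depend on $y_l$, and all later units are exponentials. Thus (2) gives $y_l\,\partial_{y_l}\log\hat E_j=r_{jl}$ for every unit $j$.

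Apply this operator to the lift of (3) and restrict to $y=y(x)$. Writing $r_{il}$ for the coefficient of $u_l$ in $c_i$, we obtain
$$\sum_{i\in S^e}r_{il}\,\ell'(\langle a_i,z\rangle-b_i^e)=\text{const}$$
for $z$ in an open subset of $\mathbb R^d$. Lemma 4 forces $r_{il}=0$. So the expansion (2) of each $c_i$ involves only units of $\tilde N$. This proves (b).

**Step 3: Steering.** Let $A_g$ be the feature space spanned by the activations of $g$. It is countable modulo constants. The map $a\mapsto\langle a,g\rangle$ is injective modulo constants, by Assumption 1. Hence, for almost all atoms, the $c_i$ are $\mathbb Q$-linearly independent modulo $A_g$.

Form a network from $\tilde N$, $g$, the units $e^{c_i}$ and the logarithm of the right side of (3). Choose rational-valued functionals $\chi_i$ that vanish on $A_g$ and satisfy $\chi_i(c_j)=\delta_{ij}$. Steering by $\sum_i\beta_i\chi_i$ leaves $g$ unchanged, replaces $e^{c_i}$ by $e^{c_i+\beta_i}$, and subtracts a constant at each final logarithm. Lemma 3 now gives (c), with $S_{ji}=\chi_i(\tilde u_j)$. ∎

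### A.4 Proof of Theorem 3

We first show that the network can follow, to first order, a change in any sufficiently high Taylor coefficient of the noise. We then show that this is impossible without a neuron for the concept.

**Step 1: The null set.** By Assumption 3, there is a countable dense set $\mathcal X_0$ on which the numbers $c_i(x_0)-b_i^e$ are pairwise distinct. For $x_0\in\mathcal X_0$, let $\mathbb K_0$ be the countable field generated by the coordinates of $x_0$ and all Taylor coefficients of the concepts there. Put
$$\ell_{i,e,s}=\ell^{(s)}\big(c_i(x_0)-b_i^e\big)/s!\qquad(i\in S^e,\ s\ge1).$$
There are countably many polynomials over $\mathbb K_0$. By Assumption 2, almost surely these numbers are algebraically independent over $\mathbb K_0$, simultaneously for all $x_0\in\mathcal X_0$. Fix such a $q$.

**Step 2: Removing the encoder.** Suppose the conclusion fails for concept $i$. Let $p_j$ be the effect of neuron $j$. Shrink $U$ to a ball on which each of $p_j$, $dv_j$ and $dv_j\wedge dc_i$ is either identically zero or nowhere zero. Every neuron then has constant input, has zero effect, or satisfies $dv_j\wedge dc_i\ne0$. Indeed, a neuron with none of these properties would locally satisfy the conclusion. Let $\Gamma$ be the set of neurons with $dv_j\wedge dc_i\ne0$.

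Choose $x_0\in U\cap\mathcal X_0$. Replace all functions by their Taylor series in the integral domain $\mathbb R[[x-x_0]]$. Let $J$ be the $m\times k$ Jacobian of the network with respect to its inputs $h$. Concept $i$ occurs in more than $k$ environments, so there is a nonzero vector $\nu$ of power series, supported on those environments, with $\nu^\top J=0$. Fix $e$ with $\nu_e\ne0$.

**Step 3: Varying one coefficient.** Obtain $\mathbb K_1$ from $\mathbb K_0$ by adjoining the values at $x_0$ of all nodes, including constants. This extension is finitely generated.

Choose a finite set $\Sigma$ of the coefficients from Step 1 that minimizes the transcendence degree of $\mathbb K_1(\Sigma)$ over $\mathbb K_0(\Sigma)$. By additivity of transcendence degree, the remaining coefficients are algebraically independent over $\mathbb K_1(\Sigma)$. In characteristic zero, a derivation can be prescribed freely on a transcendence basis. So for every sufficiently large $s$, there is a derivation $D:\mathbb R\to\mathbb R$ with $D\ell_{i,e,s}=1$ that vanishes on $\mathbb K_1$ and on all the other coefficients.

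Apply $D$ to power series coefficient by coefficient. This defines a derivation of $\mathbb R[[x-x_0]]$. With $c=c_i-c_i(x_0)$, equation (1) gives
$$DF^e=c^s,\qquad DF^{e'}=0\quad(e'\ne e).$$

For a neuron, expand $\phi_j(v_j)=\sum_r\phi_{jr}(v_j-v_j(x_0))^r$. Then
$$D[\phi_j(v_j)]=\phi_j'(v_j)\,Dv_j+\psi_j(v_j),\qquad \psi_j(t)=\sum_{r\ge1}(D\phi_{jr})(t-v_j(x_0))^r .$$
The last term vanishes if $v_j$ is constant. At sums and products, $D$ obeys the ordinary rules of differentiation, and it kills $x$ and the constants. Induction over the nodes therefore gives
$$DF=J\,Dh+\sum_{j\in\Gamma}p_j\,\psi_j(v_j).$$
Multiplying by $\nu^\top$ yields
$$\nu_e\,c^s=\sum_{j\in\Gamma}(\nu^\top p_j)\,\psi_j(v_j). \tag{4}$$
The formal series $\psi_j$ depend on $s$. The series $\nu$, $p_j$, $v_j$ and $c$ do not.

**Step 4: Elimination.** For each $j\in\Gamma$, the gradients of $v_j$ and $c$ are independent at $x_0$. Choose a vector field $\xi_j$ with $\xi_jv_j=0$ and $\xi_jc=1$.

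We apply differential operators to (4) that do not depend on $s$. At every stage, the contribution of neuron $j$ is a finite sum $\sum_r\rho_{jr}\psi_j^{(r)}(v_j)$ with coefficients independent of $s$. If $\rho$ is one of its nonzero coefficients, apply
$$w\longmapsto \rho\,\xi_jw-(\xi_j\rho)\,w .$$
This removes that term and creates no new term for neuron $j$, because $\xi_j$ kills every function of $v_j$. Contributions already eliminated remain zero. Treating the neurons in order, we eliminate the right side in finitely many steps, say $r$.

On the left, each step raises the highest order of differentiation of $t^s$ by one and multiplies its coefficient by a nonzero series. We obtain
$$\sum_{l=0}^r\lambda_l\,s(s-1)\cdots(s-l+1)\,c^{s-l}=0$$
for all large $s$, where the $\lambda_l$ are independent of $s$ and $\lambda_r\ne0$. After division by $c^{s-r}$, this is a polynomial in $s$ over an integral domain with leading coefficient $\lambda_r$. It cannot have infinitely many roots. This contradiction proves the theorem. ∎

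### A.5 Proof of Theorem 4

The map $\varphi=\tilde f^{-1}\circ f$ is a homeomorphism between the latent supports. Its restriction to each piece is a smooth embedding. We regard the concepts of both models as functions on $\mathcal Z$.

**Step 1: Pieces correspond.** Fix a piece $Y$. The preimages of the finitely many alternative pieces are closed and cover $Y$, so their interiors in $Y$ have dense union. There, the image of the differential of $\varphi$ is one of finitely many direction spaces. By continuity and connectedness, it is constant on $Y$. Thus $\varphi(Y)$ lies in a single alternative piece $\tilde Y$. It is open and closed in $\tilde Y$, so $\varphi:Y\to\tilde Y$ is a diffeomorphism.

**Step 2: Concepts correspond.** The log-odds of the two models agree on the support, by continuity. On $Y\cong\mathbb R^k$, the alternative model is a smooth network with encoder $h=\varphi$ and neurons $\tilde\ell(\tilde c_j-\tilde b_j^e)$. Assumption 4 implies Assumption 3 on $Y$, so Theorem 3 applies.

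On a dense open subset of $Y$, each $\nabla c_i$ is therefore parallel to a nonzero $\nabla\tilde c_j$. The $n$ true directions are distinct, so the alternative has exactly $n$ atoms and they are distinct on $\tilde Y$.

For fixed $i$, the sets on which $\nabla\tilde c_j$ is parallel to $\nabla c_i$ are now closed, disjoint and cover $Y$. One of them is all of $Y$. Level sets of $c_i$ in $Y$ are connected, so $\tilde c_{\pi(i)}=\tau_i(c_i)$ for a permutation $\pi$ and diffeomorphisms $\tau_i$ of $\mathbb R$.

**Step 3: Superposition forces linearity.** Fix $i$. By Assumption 4, some combination $\sum_j\alpha_jc_j$ with $\alpha_i\ne0$ is constant on $Y$. Then $\sum_j\alpha_j\tau_j^{-1}(\tilde c_{\pi(j)})$ is constant on $\tilde Y$. Lemma 4 shows that $\tau_i^{-1}$ is a polynomial.

Differentiating this relation at one point gives a linear dependence among the restricted alternative atoms that involves $\tilde a_{\pi(i)}$. Exchanging the two models shows that $\tau_i$ is also a polynomial. A polynomial with a polynomial inverse is affine.

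**Step 4: Gluing.** On the intersection of two consecutive pieces, we have
$$\tilde c_j=\lambda c_i+\mu=\lambda'c_{i'}+\mu'$$
with $\lambda,\lambda'\ne0$. The atoms are distinct there, so $i=i'$, $\lambda=\lambda'$ and $\mu=\mu'$. The chains in Assumption 4 make the permutation and the affine maps the same on all pieces.

**Step 5: The converse.** Suppose $m<k$. Choose a ball in one piece that avoids the other pieces and on which $F$ has constant rank. By the constant rank theorem, the ball supports a nonzero compactly supported smooth vector field tangent to the fibers of $F$. Extend it to a compactly supported field on $\mathbb R^d$ that vanishes on the other pieces. Let $\varphi$ be its flow for a short positive time.

Since $F\circ\varphi=F$ on $\mathcal Z$, replacing $f$ by $f\circ\varphi^{-1}$ and the latent base distribution by its image under $\varphi$ preserves all observed distributions. The new concepts are $c_i\circ\varphi$. They equal $c_i$ outside the ball. At least one differs from $c_i$ inside it, because the atoms have rank $k$ on the piece. That concept is not affine on the piece, so the conclusion fails. ∎

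### A.6 Remaining proofs

*Proof of Proposition 1.* The function $\mathcal E(\theta)=\|\tilde N_\theta-F\|^2_{L^2(B)}$ is analytic. If its zero set $W$ is empty, it is bounded below on $\Theta$ and the claim is immediate. Otherwise, choose a closed ball $\Theta'$ containing $\Theta$ and a nearest point of $W$ to each point of $\Theta$.

We use two standard results [27]. The compact semianalytic set $W\cap\Theta'$ is a finite union of connected analytic manifolds. Also, Łojasiewicz's inequality gives $\operatorname{dist}(\theta,W)\le C\mathcal E(\theta)^{\alpha/2}$ on $\Theta$ for some $C,\alpha>0$.

For a rational matrix $R$, the condition that $z^*-R\tilde u_\theta$ is constant in $x$ is the vanishing of the analytic function
$$\theta\longmapsto\int_B\|\nabla_x(z^*-R\tilde u_\theta)\|^2\,dx .$$
By Theorem 1, these countably many zero sets cover $W$. By Baire's theorem and the identity theorem, each of the finitely many manifolds lies in one of them. Hence finitely many matrices $R$ suffice on $W\cap\Theta'$.

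For $\theta\in\Theta$, use the probe at a nearest point of $W$. The claim follows because $\tilde u_\theta$ is Lipschitz in $\theta$ on $B\times\Theta'$. ∎

*Proof of Corollary 1.* A SwiGLU neuron contributes $w\,\sigma(u)\,u\,v$, where $u$ and $v$ are linear in the normalized stream. Take as units the exponentials of these $u$, and the exponentials of the attention scores minus the score of the first position.

Fix a nonzero rational steering direction $r$. Its effect on the output is analytic in the weights and the input. We show that it is not identically zero. Choose a neuron or head, and a position $t$, at which $r$ is nonzero. Set the output weights of all other neurons and heads to zero.

For a neuron, the derivative of the final stream at position $t$ is a nonzero multiple of $w\,\sigma'(u)\,u\,v$. This is nonzero for suitable weights and inputs.

For a head, set the query weights to zero. Let $v_j$ be the value that position $j$ writes into the stream, put $r_1=0$, and let $\bar r$ be the mean of $r_1,\dots,r_t$. The derivative is
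$$\frac1t\sum_{j\le t}(r_j-\bar r)\,v_j .$$
Some $r_j$ differs from $\bar r$. Choose weights and inputs for which only that $v_j$ is nonzero.

In both cases the centered logits have a nonzero derivative too, because RMSNorm is a local diffeomorphism and the centered unembedding can have rank $d$.

Thus, for each $r$, the weights for which its effect vanishes identically in the input form a null set. Outside the countable union of these sets, the effects are independent over $\mathbb Q$. By analyticity, they remain so on every open set of inputs. Theorem 1(b) shows that the other network linearly represents every pre-activation $u$. For almost all weights, the pre-activations of each SwiGLU layer determine its normalized input linearly. ∎
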